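# Quadratic lower bounds for exact untruncated Laplace corrections on a line

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

Tillinghast (2015) computes the third- and fourth-derivative corrections to the Laplace approximation for a Markov process exactly, in time linear in the number $n$ of time points. We show that this speed can be lost when the Taylor series of the likelihood is not truncated, even with one variable per time point. The lower bounds concern exact evaluation on real inputs. They are unconditional and allow arbitrary smooth functions as single operations.

Take any proper Gaussian prior with a connected graph. For Poisson data, the untruncated form of Tillinghast's third-derivative terms needs $\Omega(n^2)$ operations at almost every input. For Poisson or binomial data, so do the marginals of INLA's full Laplace strategy. For a tridiagonal prior and a general analytic likelihood, under a convexity condition, there is a dichotomy. If the score function is rational, these marginals can be found exactly in $O(n\log^4 n)$ operations. If it is not, almost every input needs $\Omega(n^2/\log n)$.

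Exactness matters. For fixed bandwidth and bounded evaluation points, the marginals can be found to error $\eta$ in nearly linear time, with polylogarithmic dependence on $1/\eta$ and on the prior precision.

Keywords: functional integral, Laplace approximation, INLA, Gaussian Markov random field, lower bound, algebraic independence.

## 2. Introduction

The aim of this paper is to find where linear-time Laplace approximation on a line has to stop, and what can still be done past that point.

When time is discretized, a functional integral becomes an integral over $n$ states in which only neighbors interact. The basic Laplace approximation then takes linear time. The corrections to it (Shun and McCullagh, 1995) involve the inverse Hessian, which links every pair of time points. Tillinghast (2015) found recurrences that nevertheless give the leading corrections, called IV, IIIa and IIIb, in linear time. The method is named SLAM.

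SLAM was compared with the full Laplace strategy of INLA (Rue, Martino and Chopin, 2009), which takes quadratic time on a line, and the gap was put down to INLA's more general method of calculation. There is a second difference, however. SLAM sees the likelihood only through four derivatives at the critical path, while INLA evaluates the likelihood itself along $n$ displaced paths. So it is natural to ask whether better recurrences could keep SLAM's speed without the truncation.

For standard count models they cannot. We prove quadratic lower bounds, matching direct evaluation, for INLA's marginals and for the untruncated form of IIIa + IIIb. For tridiagonal priors we then identify the analytic likelihoods whose marginals can be computed exactly in nearly linear time. They are those with a rational score, such as Student's $t$. Finally, we give a nearly linear approximation that assumes no decay of correlations.

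Earlier work has reduced the cost of the marginals by changing the formula. Rue, Martino and Chopin (2009) truncate a series or discard weakly correlated sites, Cseke and Heskes (2011) use factorized approximations, and Wood (2020) approximates the determinant by a quasi-Newton update. We know of no earlier superlinear lower bound for either quantity. We also know of no subquadratic algorithm with an error guarantee for the full marginals under long-range correlation. The near-quadratic lower bounds for kernel sums of Backurs, Indyk and Schmidt (2017) allow approximation, but they need growing dimension and an unproved hypothesis.

Several of our tools are classical. Bounding complexity by transcendence degree is standard in algebraic complexity (Bürgisser, Clausen and Shokrollahi, 1997), and the refinement that counts independent products is due to Shoup and Smolensky (1997). We apply both to the derivatives of a program. The main work is to prove that the derivatives of the Laplace corrections are independent, although the off-diagonal blocks of the inverse Hessian may have rank one. The algorithms adapt fast multipoint evaluation (Borodin and Moenck, 1974) and interpolation-based multipole methods (Fong and Darve, 2009).

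## 3. Methods

### 3.1 Model setup

Let $n\ge2$, let $y\in\mathbb R^n$ be the latent path, and let

$$\ell(y)=\tfrac12y^TQy-b^Ty+\sum_{j=1}^n g(y_j).$$

Here $Q$ is the prior precision matrix and $g$ comes from the data likelihood. We call $g'$ the *score*. Poisson counts give $g(y)=e^y$, and binomial counts with $\kappa$ trials give $g(y)=\kappa\log(1+e^y)$. In both cases the data and the prior mean are absorbed into $b$. Additive measurement noise gives the same form after $y$ is shifted by the data. The *graph* of $Q$ joins $j\ne k$ when $Q_{jk}\neq0$.

**Standing assumption.** The function $g$ is real analytic on $\mathbb R$. For some $c\ge0$, we have $g''>-c$ everywhere and $Q-cI$ is positive definite.

For Poisson and binomial data we take $c=0$. The assumption makes $\ell$ strongly convex, so there is one critical path $\hat y$. Write

$$H=Q+\operatorname{diag}g''(\hat y),\qquad G=H^{-1}.$$

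The map $\hat y\mapsto b=Q\hat y+g'(\hat y)$ is a diffeomorphism of $\mathbb R^n$, so "almost every $\hat y$" and "almost every $b$" mean the same thing. We treat $\hat y$ as the input and charge nothing for finding it.

### 3.2 The corrections (truncated and untruncated)

Define the Taylor remainder

$$R(y,t)=g(y+t)-g(y)-g'(y)t-\tfrac12g''(y)t^2 .$$

Let $\varepsilon\sim\mathcal N(0,G)$ and $\mathcal R=\sum_jR(\hat y_j,\varepsilon_j)$. Then

$$\log\int e^{-\ell(y)}\,dy=-\ell(\hat y)+\tfrac n2\log2\pi-\tfrac12\log|H|+\log E\,e^{-\mathcal R}.$$

The cumulant expansion of the last term begins with $-E\mathcal R+V$, where

$$V=\tfrac12\operatorname{Var}\mathcal R .$$

If $\mathcal R$ is replaced by its cubic Taylor term, $V$ becomes SLAM's IIIa + IIIb. Our first quantity is $V$ itself. We study it for Poisson data, where it is finite and has a closed form.

The second quantity is the full Laplace marginal (Rue, Martino and Chopin, 2009, §3.2.2), with no sites discarded. Move site $i$ by $z$ standard deviations, and move the other sites to their Gaussian conditional means:

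$$y^{(i)}_j=\hat y_j+\delta_{ij},\qquad \delta_{ij}=z\,G_{ij}/\sqrt{G_{ii}}.$$

Let the subscript $-i$ mean that row and column $i$ are deleted, and put $K_i=(Q+\operatorname{diag}g''(y^{(i)}))_{-i}$. Up to normalization, the marginal density of site $i$ at $y_i^{(i)}$ is approximated by $e^{-\ell(y^{(i)})}|K_i|^{-1/2}$. Its negative logarithm, relative to the value at $z=0$, is

$$\Lambda_i=\frac{z^2}2+\sum_jR(\hat y_j,\delta_{ij})+\tfrac12\log|K_i|-\tfrac12\log|H_{-i}|. \tag{1}$$

The task is to compute $\Lambda=(\Lambda_1,\dots,\Lambda_n)$. For $Q$ of fixed bandwidth, direct evaluation gives either $V$ or $\Lambda$ in $O(n^2)$ operations.

### 3.3 What counts as a computation

For the lower bounds, a *program* is an acyclic graph with inputs $\hat y_1,\dots,\hat y_n$. Every other node is a *gate*, which applies an arbitrary real function to its arguments. The only requirement is that this function be $C^2$ near the values it receives. Each argument of each gate is one *wire*. A program *computes a function near* $\hat y$ if it gives the exact value on some neighborhood of $\hat y$.

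The program may depend in any way on $Q$, $z$ and the neighborhood, so preprocessing is free. Fast transforms, fast matrix multiplication and special functions are all allowed. A program with branches is covered at every input around which the same branches are taken. If gates have at most two arguments, the number of gates is at least half the number of wires.

For the upper bounds we count only real arithmetic, comparisons, elementary functions and evaluations of $g,g',g''$.

### 3.4 Statement of results

The standing assumption is in force, except where Theorem 3 relaxes it.

**Theorem 1 (count data).** *Let $Q$ be any positive definite matrix with a connected graph. For almost every $\hat y$:*

*(a) For Poisson data, a program that computes $V$ near $\hat y$ with gates of at most two arguments has at least $n(n-1)/10$ gates.*

*(b) For Poisson or binomial data and any $z\ne0$ fixed in advance, a program that computes $\Lambda$ near $\hat y$ has at least $n^2$ wires.*

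The count in (b) is exact, since each $\Lambda_i$ could be a single gate with $n$ arguments.

Call a function *transcendental* if its graph satisfies no nonzero polynomial equation.

**Theorem 2 (dichotomy).** *Fix $g$, let $Q$ range over tridiagonal matrices, and put $m=\lfloor n^2/4\rfloor$.*

*(a) If $g'$ is rational, $\Lambda$ can be computed exactly from any $(Q,z,\hat y)$ in $O(n\log^4n)$ operations.*

*(b) If $g'$ is not rational, then for almost every $(Q,z,\hat y)$, a program that computes $\Lambda$ near $\hat y$ has at least $m/\log_2(m+1)$ wires.*

*(c) If $g'$ is transcendental, the bound in (b) improves to $m$.*

**Theorem 3 (approximation).** *Fix $g$, $c$, an integer $p\ge1$ and a bound $B$. Suppose that $Q_{jk}=0$ for $|j-k|>p$, that $Q-cI$ is positive semidefinite, and that $|\hat y_j|\le B$ and $|z|\sqrt{G_{jj}}\le B$ for all $j$. Then, for $0<\eta<1$, all the $\Lambda_i$ can be computed to error $\eta$ in*

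$$O(nL^p\log n)\ \text{ operations},\qquad L=\log\frac{n(2+\|Q\|)}{\eta}.$$

Section 4 proves the lower bounds. The two algorithms are in the Appendix.

## 4. The Derivatives of a Program and How to Use Them

### 4.1 Counting wires

**Lemma 1.** *Suppose a program with $W$ wires computes a function near $\hat y$. Evaluate all derivatives at $\hat y$.*

*(i) If $m$ entries of the Jacobian are algebraically independent over $\mathbb Q$, then $W\ge m$.*

*(ii) If the $2^m$ products of subsets of $m$ entries of the Jacobian are linearly independent over $\mathbb Q$, then $W\ge m/\log_2(m+1)$.*

*(iii) If $m$ second partial derivatives are algebraically independent over $\mathbb Q$, and gates have at most two arguments, then there are at least $m/5$ gates.*

*Proof.* Label each wire with the partial derivative of its gate in that argument. By the chain rule, a Jacobian entry is a sum, over paths from an input to an output, of the product of the labels on the path. So it is an integer polynomial in the $W$ labels, of degree at most one in each.

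All entries therefore lie in a field of transcendence degree at most $W$, which gives (i). A product of at most $m$ entries has degree at most $m$ in each label. Such products span a rational vector space of dimension at most $(m+1)^W$, which gives (ii).

A gate with two arguments has two first and three second partial derivatives. The second derivatives of the output are integer polynomials in these numbers, which gives (iii). ∎

We pass from functions to numbers in the following way. Let $f_1,\dots,f_m$ be analytic on a connected open set, and suppose $P(f_1,\dots,f_m)\not\equiv0$ for each $P$ in a countable family of polynomials. A nonzero analytic function vanishes only on a null set. So at almost every point, all the numbers $P(f_1,\dots,f_m)$ are nonzero. Since there are countably many rational polynomials, it is enough to check the hypotheses of Lemma 1 for the derivatives *as functions*.

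### 4.2 Count data: independent exponentials

In this subsection and the next two, $g$ is Poisson or binomial and $Q$ is as in Theorem 1.

**Lemma 2.** *Each of the following families of functions of $\hat y$ is linearly independent over $\mathbb R$:*

*(i) the constant $1$ and the $G_{jk}$ with $j\le k$;*

*(ii) for $z\ne0$, the constant $1$ and all $n^2$ functions $\delta_{ij}$.*

*Proof.* Put $d_j=g''(\hat y_j)$. The vector $d$ ranges over a set with nonempty interior, and both families are analytic in $d\in(0,\infty)^n$. A linear relation would therefore hold for all such $d$. Take $d_j=s_j^{-2}$ with $s_j>0$ small, and let $S=\operatorname{diag}(s_j^2)$. Then

$$G=S-SQS+SQSQS-\cdots .$$

So $G_{jk}$ is a sum over walks from $j$ to $k$, where a step may stay in place. Each visit to a vertex $l$ contributes $s_l^2$, and each step contributes an entry of $-Q$.

Let $\pi$ be a shortest path from $j$ to $k$. The monomial $\prod_{l\in\pi}s_l^2$ comes only from walks that visit each vertex of $\pi$ once and visit nothing else. A shortest path has no chords, so the only such walks are $\pi$ and its reverse. Hence this monomial has a nonzero coefficient in $G_{jk}=G_{kj}$ and occurs in no other entry. This proves (i).

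Every term of $G_{ij}$ is divisible by $s_i^2$, and $G_{ii}/s_i^2$ has constant term 1. So $\delta_{ij}$ is $s_i$ times a power series in $s_1^2,\dots,s_n^2$. By parity, a relation in (ii) has no constant term and splits into a separate relation for each $i$. Multiplying that relation by $\sqrt{G_{ii}}$ and using (i) shows that it is trivial. ∎

Put $w_j=e^{\hat y_j}$. Inside the field of quotients of analytic functions on $\mathbb R^n$, let $\mathbb F$ consist of the functions algebraic over $\mathbb R(w_1,\dots,w_n)$. This field is closed under each $\partial_k=\partial/\partial\hat y_k=w_k\,\partial/\partial w_k$. It contains $g'(\hat y_j)$, $g''(\hat y_j)$, $G_{jk}$ and $\delta_{ij}$.

We need the following theorem of Ax (1971). *Let $f_1,\dots,f_m$ be analytic on a connected open set, and suppose no nontrivial rational linear combination of them is constant. Then the field generated by the $f_a$ and the $e^{f_a}$ has transcendence degree at least $m+r$ over $\mathbb R$, where $r$ is the generic rank of the Jacobian of $(f_1,\dots,f_m)$.*

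**Lemma 3.** *Let $f_1,\dots,f_m\in\mathbb F$ be analytic, and suppose no nontrivial rational linear combination of them is constant. Then $e^{f_1},\dots,e^{f_m}$ are algebraically independent over $\mathbb F$.*

*Proof.* No nonzero linear form in $\hat y$ belongs to $\mathbb F$. So Ax's theorem applies to $f_1,\dots,f_m,\hat y_1,\dots,\hat y_n$ and gives transcendence degree at least $m+2n$. The $f_a$ are algebraic over $\mathbb R(w)$. Hence the $m+2n$ functions $e^{f_a},\hat y_k,w_k$ are algebraically independent. The claim follows because $\mathbb F$ is algebraic over $\mathbb R(w)$. ∎

One more observation is used in both proofs below. Since $Q$ is positive definite, $G$ and $\delta$ are analytic in $w$ near $w=0$. Because $\partial_k=w_k\,\partial/\partial w_k$,

$$\text{all }\hat y\text{-derivatives of }G\text{ and }\delta\text{ of positive order tend to }0\text{ as }w\to0. \tag{2}$$

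### 4.3 The untruncated IIIa + IIIb

*Proof of Theorem 1(a).* For Poisson data, $R(\hat y_j,t)=w_j(e^t-1-t-t^2/2)$. For any polynomial $P$, Gaussian integration gives

$$E\,e^{\varepsilon_j+\varepsilon_k}=e^{(G_{jj}+G_{kk})/2+G_{jk}},\qquad E\,e^{\varepsilon_j}P(\varepsilon_k)=e^{G_{jj}/2}\,E\,P(\varepsilon_k+G_{jk}).$$

Let $\mathbb F'=\mathbb F(e^{G_{11}/2},\dots,e^{G_{nn}/2})$, which is also closed under differentiation. Expanding the variance gives

$$V=\sum_{j<k}e^{\theta_{jk}}+V_0,\qquad \theta_{jk}=\hat y_j+\hat y_k+\tfrac12(G_{jj}+G_{kk})+G_{jk},$$

with $V_0\in\mathbb F'$. By Lemmas 2(i) and 3, the $e^{G_{jk}}$ with $j<k$ are algebraically independent over $\mathbb F'$. So are the $e^{\theta_{jk}}$, which differ from them by nonzero factors in $\mathbb F'$.

For $a<b$ we have

$$\partial_a\partial_bV=\sum_{j<k}C_{ab,jk}\,e^{\theta_{jk}}+\partial_a\partial_bV_0,\qquad C_{ab,jk}=\partial_a\theta_{jk}\,\partial_b\theta_{jk}+\partial_a\partial_b\theta_{jk}.$$

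The square matrix $C$ has entries in $\mathbb F$. By (2) it tends to the identity as $w\to0$, so it is invertible over $\mathbb F$. The $n(n-1)/2$ mixed derivatives are thus an invertible affine image, over $\mathbb F'$, of the $e^{\theta_{jk}}$. They are therefore algebraically independent, and Lemma 1(iii) finishes the proof. ∎

### 4.4 The full Laplace marginals

*Proof of Theorem 1(b).* Let $X_{ij}=\exp(y^{(i)}_j)=w_je^{\delta_{ij}}$. By Lemmas 2(ii) and 3, these $n^2$ functions are algebraically independent over $\mathbb F$. We show that they can be recovered algebraically from the Jacobian of $\Lambda$.

Define

$$\Phi_i(y)=\sum_jg(y_j)+\tfrac12\log\big|(Q+\operatorname{diag}g''(y))_{-i}\big| .$$

By (1), the partial derivatives of $\Lambda_i-\Phi_i(y^{(i)})$ lie in $\mathbb F$. Hence

$$\nabla\Lambda_i=D_i^T\,(\nabla\Phi_i)(y^{(i)})+f_i,\qquad D_i=\partial y^{(i)}/\partial\hat y, \tag{3}$$

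where $f_i$ and $D_i$ have entries in $\mathbb F$. By (2), $D_i\to I$ as $w\to0$, so $D_i$ is invertible over $\mathbb F$.

Next,

$$\frac{\partial\Phi_i}{\partial y_j}=g'(y_j)+\tfrac12g'''(y_j)\Big[\big((Q+\operatorname{diag}g''(y))_{-i}\big)^{-1}\Big]_{jj},$$

where the second term is absent for $j=i$. So $\nabla\Phi_i$ is a rational map $\Psi_i$ of the variables $x_j=e^{y_j}$. Each of $g',g'',g'''$ equals $\kappa x+O(x^2)$ near $x=0$, with $\kappa=1$ for Poisson data. The Jacobian of $\Psi_i$ at $x=0$ is therefore diagonal. Its entries are $\kappa$ for $j=i$ and $\kappa\big(1+\tfrac12[(Q_{-i})^{-1}]_{jj}\big)$ otherwise, and these are all positive.

It follows that the $n$ components of $\Psi_i$ are algebraically independent, so each $x_j$ is algebraic over $\mathbb R(\Psi_i(x))$. We may substitute the algebraically independent functions $X_{i1},\dots,X_{in}$ for $x$. By (3), every $X_{ij}$ is then algebraic over the field generated by $\mathbb F$ and the $n^2$ entries of the Jacobian of $\Lambda$.

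That field must have transcendence degree $n^2$ over $\mathbb F$. So the entries are algebraically independent, and Lemma 1(i) finishes the proof. ∎

### 4.5 General likelihoods

For a general $g$ there are no exponentials to work with. The next lemma takes the place of Ax's theorem.

**Lemma 4.** *Let $\varphi$ be real analytic on $\mathbb R$. Suppose that $A(t,\varphi(t))\not\equiv0$ for every nonzero real polynomial $A$ of degree at most $k$ in its second argument. Let $P$ be a nonzero real polynomial in a rectangular array of variables, of degree at most $k$ in each. Then $P\big((\varphi(u_jv_i))_{i,j}\big)$ is not identically zero as a function of $(u,v)$.*

*Proof.* We first show that for every $a$ there are numbers $v_1,\dots,v_a$ for which the $(k+1)^a$ functions

$$t\mapsto\prod_{i\le a}\varphi(tv_i)^{e_i},\qquad 0\le e_i\le k, \tag{4}$$

are linearly independent. The case $a=0$ is trivial. Suppose the claim holds for $a$. The functions (4) are analytic, so their span has a basis of the form $f_l(t)=t^{o_l}(1+O(t))$ with distinct orders $o_l$. As $s\to0$,

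$$s^{-o_l}f_l(st)\,\varphi(t)^e\longrightarrow t^{o_l}\varphi(t)^e\qquad(0\le e\le k)$$

for every $t$. The limits are linearly independent by hypothesis. Their independence is witnessed by a nonzero determinant of values at finitely many points, so it persists for small $s\ne0$. Thus $(sv_1,\dots,sv_a,1)$ works for $a+1$.

Now fix such a $v$, with one entry for each row of the array. Each monomial of $P$ becomes a product over $j$ of one of the functions (4), evaluated at $u_j$. Products of linearly independent families in separate variables are linearly independent. Hence $P$ gives a nonzero function of $u$. ∎

*Proof of Theorem 2(b) and (c).* Let $n_0=\lfloor n/2\rfloor$, and consider the $m$ derivatives

$$J_{ij}=\partial\Lambda_i/\partial\hat y_j,\qquad j\le n_0<i .$$

They are analytic on the convex open set of admissible $(Q,z,\hat y)$. Let $P$ be a nonzero rational polynomial in $m$ variables. In case (b), assume that it has degree at most one in each variable. By Section 4.1, it is enough to find one admissible input where $P(J)\ne0$.

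Put

$$\varphi(t)=\frac{\partial R}{\partial y}(0,t)=g'(t)-g'(0)-g''(0)t-\tfrac12g'''(0)t^2 .$$

This satisfies the hypothesis of Lemma 4 with $k=1$ in case (b), and with every $k$ in case (c). A nonzero analytic function cannot vanish on an open set. So we can find

$$0<u_1<\dots<u_{n_0}<1,\qquad 1>v_{n_0+1}>\dots>v_n>0$$

with $P\big((\varphi(u_jv_i))\big)\ne0$.

Let $\Sigma$ be the covariance of the Gaussian Markov chain with unit variances and successive correlations

$$\frac{u_1}{u_2},\ \dots,\ \frac{u_{n_0-1}}{u_{n_0}},\quad u_{n_0}v_{n_0+1},\quad \frac{v_{n_0+2}}{v_{n_0+1}},\ \dots,\ \frac{v_n}{v_{n-1}} .$$

These all lie in $(0,1)$. The matrix $\Sigma^{-1}$ is tridiagonal, and $\Sigma_{ij}=u_jv_i$ for $j\le n_0<i$.

Take $Q=\tau^{-2}\Sigma^{-1}$ and $z=1/\tau$, which is admissible for small $\tau>0$. Then

$$\delta_{ij}=\tilde G_{ij}\big/\sqrt{\tilde G_{ii}},\qquad \tilde G=\big(\Sigma^{-1}+\tau^2\operatorname{diag}g''(\hat y)\big)^{-1}.$$

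Multiplying both matrices in (1) by $\tau^2$ shows that $\Lambda_i-z^2/2$ extends analytically in $(\tau,\hat y)$ to a neighborhood of $(0,0)$. At $\tau=0$ the two determinants cancel, leaving $\sum_jR(\hat y_j,\Sigma_{ij})$. Therefore, at $\hat y=0$, we have $J_{ij}\to\varphi(u_jv_i)$ as $\tau\to0$. For small $\tau$ this gives $P(J)\ne0$. ∎

## 5. Examples

### 5.1 Common likelihoods

The table gives the cost of computing $\Lambda$ exactly with a tridiagonal prior. The lower bounds hold at almost every input.

| Data model | $g(y)$ | Score | Operations |
|---|---|---|---|
| Student's $t$ noise | $\frac{\nu+1}2\log(1+y^2/\nu)$ | rational | $O(n\log^4n)$ |
| Hyperbolic noise | $\sqrt{1+y^2}$ | algebraic, not rational | $\Omega(n^2/\log n)$ and $O(n^2)$ |
| Binomial counts | $\kappa\log(1+e^y)$ | transcendental | $\Theta(n^2)$ |
| Poisson counts | $e^y$ | transcendental | $\Theta(n^2)$ |

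In the first row, the standing assumption requires $c>(\nu+1)/(8\nu)$. SLAM's truncated terms cost $O(n)$ in every row.

### 5.2 The Tokyo rain model

Tillinghast's comparison with INLA uses binomial data with $\kappa=2$ and a second-order random walk prior. That prior has bandwidth 2 and is improper. If any positive multiple of the identity is added to its precision, Theorem 1(b) applies, and the quadratic cost of the full Laplace strategy is optimal for almost every real $b$.

Theorem 3 applies even to the improper prior. As long as the fitted log odds, their standard deviations and $z$ stay bounded, it gives the same marginals to error $\eta$ in $O(nL^2\log n)$ operations.

## 6. Discussion

With one variable per time point, SLAM's recurrence works because an off-diagonal entry of $G$ factors as $u_jv_i$, and so does its cube. The function $e^{u_jv_i}$ does not factor. Theorem 1 shows that for count data no other exact shortcut exists. Theorem 2 shows that for the marginals, on generic inputs, a rational score is the only way to save a power of $n$.

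The lower bounds require exact answers on an open set of real inputs. They do not apply to a fixed finite collection of data sets, or to a fixed error tolerance, and Theorem 3 shows that the second restriction is necessary. The algorithms are analyzed in exact arithmetic and have not been tested numerically.

We have not settled whether the factor $\log n$ can be removed for algebraic scores, or whether rational scores allow exact nearly linear time at larger bandwidths. We have also not treated the marginals of Tierney and Kadane (1986), which find a new conditional mode for each site.

## 7. Appendix: Calculation of the marginals in nearly linear time

### 7.1 Splitting the line

Group the sites into consecutive blocks of size $p$, the last possibly smaller, so that $H$ is block-tridiagonal. For Theorem 2(a), $p=1$. Let $P_a$ be the pivots of block elimination, and put $A_a=-P_a^{-1}H_{a,a+1}$. The last diagonal block of $G$ is the inverse of the last pivot, and

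$$G_{aa}=P_a^{-1}+A_aG_{a+1,a+1}A_a^T,\qquad G_{ab}=A_aA_{a+1}\cdots A_{b-1}G_{bb}\quad(a<b).$$

Up to a change of coordinates, these are the recurrences used in SLAM. They give all the $G_{ii}$, and all the $|H_{-i}|=G_{ii}|H|$, in $O(n)$ operations.

Halve the list of blocks repeatedly to form a balanced binary tree of intervals. Let $I$ and $I'$ be siblings, in either order, with $s$ sites in total. Cutting the product above at their common boundary gives vectors in $\mathbb R^p$ with

$$\delta_{ij}=\langle u_j,v_i\rangle\qquad(j\in I,\ i\in I'). \tag{5}$$

Running products find all these vectors in $O(s)$ operations.

For a site $i$, take the siblings of the tree intervals that contain $i$. There are $O(\log n)$ of them, and they partition the sites outside the block of $i$. Both algorithms compute the contribution of $I$ to every $\Lambda_i$ with $i\in I'$ at once, and then assemble each $\Lambda_i$ from $O(\log n)$ contributions.

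### 7.2 Rational scores

*Proof of Theorem 2(a).* The rational function $g'$ has no real poles. Integrating its partial fractions gives

$$g(y)=r(y)+\sum_k\big(\beta_k\log|y-\alpha_k|+\gamma_k\arg(y-\alpha_k)\big).$$

Here $r$ is rational with no real poles, the sum is finite, $\operatorname{Im}\alpha_k<0$, and the arguments lie in $(0,\pi)$.

For siblings $I,I'$ and $j\in I$, put

$$T_j(v)=\begin{pmatrix}Q_{jj}+g''(\hat y_j+u_jv)&-Q_{j-1,j}^2\\1&0\end{pmatrix},\qquad Q_{0,1}=0.$$

Consider

$$\sum_{j\in I}r(\hat y_j+u_jv),\qquad\prod_{j\in I}(\hat y_j+u_jv-\alpha_k),\qquad\prod_{j\in I}T_j(v),$$

with the matrices in decreasing order of $j$. These are rational in $v$, of degree $O(s)$, and their denominators have no real zeros. Product trees with fast polynomial multiplication form them in $O(s\log^2s)$ operations. Fast multipoint evaluation gives their values at all the $v_i$ at the same cost (Borodin and Moenck, 1974).

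This determines the sums of logarithms exactly, and the sums of arguments modulo $2\pi$. To fix the multiple of $2\pi$, it is enough to know each sum of arguments to within 1.

The function $\arg(y-\alpha_k)$ is within $1/n$ of a piecewise polynomial with $O(\log n)$ pieces of degree $O(\log n)$. To see this, use constants once $|y|$ exceeds a suitable multiple of $n$. Elsewhere, use Taylor polynomials on intervals $|y-y_0|\le\frac12|y_0-\alpha_k|$.

Summing over $j\in I$ gives a piecewise polynomial in $v$ with $O(s\log n)$ breakpoints. Sort these together with the $v_i$ and sweep from left to right, updating the coefficients in $O(\log^2n)$ operations per breakpoint. A binary search then fixes the multiple of $2\pi$ for each $i$. This step costs $O(s\log^3n)$.

We now have $\sum_{j\in I}g(\hat y_j+\delta_{ij})$ for every $i\in I'$. The remaining part of $\sum_{j\in I}R(\hat y_j,\delta_{ij})$ is a quadratic in $v_i$, whose coefficients take $O(s)$ operations. The term $j=i$ is computed directly.

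Finally, $K_i$ consists of two tridiagonal blocks. By the three-term recurrence, the determinant of each is the top left entry of the ordered product of its matrices $T_j$. That product is assembled from $O(\log n)$ products already computed.

Each level of the tree costs $O(n\log^3n)$ operations, and there are $O(\log n)$ levels. ∎

### 7.3 Analytic likelihoods

*Proof of Theorem 3.* By Cauchy–Schwarz, $|\delta_{ij}|\le|z|\sqrt{G_{jj}}\le B$.

First we normalize (5). Apply Gaussian elimination with partial pivoting to the matrix with rows $v_i$. The multipliers are at most 1 in size, so every row is a combination of the at most $p$ original pivot rows, with coefficients at most $2^p$ in size. Replace $v_i$ by these coefficients, and replace $u_j$ by its inner products with the pivot rows, padding with zeros if necessary. Then (5) still holds, each $v_i$ lies in the cube $[-2^p,2^p]^p$, and $\|u_j\|_\infty\le B$. This costs $O(s)$ operations.

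Let $\partial I$ consist of the first and last blocks of $I$, and let $I^\circ$ be the rest, which may be empty. Put

$$N(v)=Q_{I^\circ I^\circ}+\operatorname{diag}_{j\in I^\circ}g''(\hat y_j+\langle u_j,v\rangle).$$

We will interpolate the three functions

$$\sum_{j\in I}R(\hat y_j,\langle u_j,v\rangle),\qquad\log|N(v)|,\qquad Q_{\partial I,I^\circ}\,N(v)^{-1}Q_{I^\circ,\partial I}. \tag{6}$$

The last is a symmetric matrix of order at most $2p$.

For $v$ in the cube, the arguments of $g$ lie in $[-B',B']$, where $B'=(1+p2^p)B$. By compactness there are $h>0$ and a complex neighborhood of this interval on which $g$ and $g''$ are holomorphic and bounded, with $\operatorname{Re}g''+c\ge h$. So, on a fixed complex neighborhood of the cube, the Hermitian part of $N(v)$ is at least $hI$.

On that neighborhood $\|N(v)^{-1}\|\le1/h$, and the eigenvalues of $N(v)$ have real part at least $h$. Thus $\log|N(v)|$ extends holomorphically as the trace of the principal logarithm. All the functions (6) are therefore holomorphic there and bounded by $O(n(2+\|Q\|)^2)$.

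Tensor-product Chebyshev interpolation of such functions converges geometrically on the cube, at a rate that depends only on the neighborhood. For any fixed $C$, degree $O(L)$ in each variable gives error at most $\eta'=\eta/(Cn)$. There are $O(L^p)$ nodes, and banded elimination evaluates (6) at each node in $O(s)$ operations. The barycentric formula evaluates the interpolants at each $v_i$ in $O(L^p)$ operations. The total over the tree is $O(nL^p\log n)$.

It remains to assemble $\Lambda_i$. The sum of remainders comes from the first function in (6), with the block of $i$ handled directly. For the determinant, note that each interior $I^\circ$ is coupled only to $\partial I$. Eliminating the interiors of the $O(\log n)$ intervals belonging to $i$ gives

$$\log|K_i|=\sum_I\log|N_I(v_i)|+\log|Z_i| .$$

The Schur complement $Z_i$ is the part of $K_i$ on the remaining sites, minus the third function in (6) on each $\partial I$. It is banded with $O(\log n)$ rows, so it can be formed and factored in $O(\log n)$ operations.

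Since $K_i\succeq hI$, also $Z_i\succeq hI$. The sets $\partial I$ are disjoint, so interpolation changes $Z_i$ by at most $2p\eta'$ in operator norm. For large $C$ the perturbed matrix stays positive definite, and its log determinant changes by $O(n\eta')$. The other errors add up to $O(\eta'\log n)$. Taking $C$ large enough makes the total at most $\eta$. ∎
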